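# A Square-Root Law for Accelerating ADMM, and the Memory That Restarted Anderson Acceleration Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation often speeds up the alternating direction method of multipliers (ADMM), but little is known about the size of the gain. We quantify it with a *circulation constant* $\chi\ge1$, which measures how far the ADMM residual is from the gradient of a convex function. We bound $\chi$ explicitly in three settings, for any fixed penalty above a threshold set by the non-convexity. Two are global: a smooth term in a problem that augmentation makes convex, and a strongly convex term paired with a mildly non-convex one. The third is local, and covers non-convex hard constraints at a regular minimizer where the ADMM step is continuous.

Let $N\ge\chi$ be the worst ratio between the distance to a fixed point and the residual. ADMM needs at least order $N$ iterations to halve its residual from the worst start. We give a constant-memory scheme that needs $O(\sqrt{\chi N})$, and that in the global settings has residual $O(\chi/k^2)$ even if $N=\infty$. We then show that restarted Anderson acceleration with memory $m\ge244\chi$ gains at least a factor of order $\min\{m/\chi,\sqrt{N/\chi}\}$. This holds at a non-degenerate fixed point: globally for affine iterations, and locally for differentiable ones with capped coefficients. Lower bounds for extrapolation methods match all these orders.

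## 1 Introduction

Simulation, geometry processing and imaging all rely on solvers for large optimization problems, often non-convex and with hard constraints. ADMM suits these problems because its steps are cheap: with a fixed penalty, one step is typically a prefactorized linear solve and the other splits over elements. Its weakness is the number of steps needed for high accuracy.

Zhang, Peng, Ouyang and Deng [2019] applied Anderson acceleration to ADMM and reported large savings. They left open whether a reduction in the iteration count can be guaranteed, and how acceleration interacts with the penalty. Zhang and White [2018] observed a square-root reduction on quadratic problems, and asked whether it persists for non-quadratic ones.

Two obstacles stand in the way. First, an unconditional guarantee is false, since there are quadratic problems on which no extrapolation improves the order of the iteration count [Zhang and White 2018]. Second, square-root acceleration is normally a property of gradient methods. The ADMM residual is not a gradient, and its Jacobian can be non-normal with complex eigenvalues.

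This paper addresses both obstacles by measuring the work that the residual does around closed loops. Write $\chi$ for the resulting constant, and $N\ge\chi$ for the ratio between distance and residual. We prove four results.

1. **Stability of one variable controls $\chi$.** It suffices that either the primal or the dual variable is stable. The other may be arbitrarily ill-conditioned, so $\chi$ can stay bounded while $N\to\infty$. We verify this globally for two classes that augmentation makes convex, and locally at regular minimizers with non-convex hard constraints (Propositions 3.1–3.3).
2. **A square-root law.** Any nonexpansive iteration with a fixed point and circulation constant $\chi$ can be extrapolated to halve its residual in $O(\sqrt{\chi N})$ steps, and to reach residual $O(\chi/k^2)$. No differentiability is needed (Theorem 3.1).
3. **A guarantee for Anderson acceleration.** With memory $m\ge244\chi$, its restarted form gains a factor of order $\min\{m/\chi,\sqrt{N/\chi}\}$ without knowing $\chi$ or $N$. At a non-degenerate fixed point, this is global for affine iterations and local, with capped coefficients, for differentiable ones (Theorem 3.2).
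4. **Sharpness.** Extrapolation cannot improve these orders, even for a strongly convex quadratic with linear hard constraints. With memory below $\chi$, restarted Anderson acceleration may gain only a constant factor (Theorem 3.3).

The speed-up factors do not cover a sliding window of fixed length.

## 2 Related Work

*Optimization solvers in computer graphics.* Overby et al. [2017] used ADMM for elastic simulation, and Peng et al. [2018] applied Anderson acceleration to local-global solvers. Following Zhang et al. [2019], Ouyang et al. [2020] accelerated ADMM in its Douglas–Rachford variable, which we also use. They proved convergence of a safeguarded method when one term is smooth.

*ADMM.* Non-convex convergence results include [Li and Pong 2015; Themelis and Patrinos 2020] and, for two non-smooth terms, [Lin et al. 2026]. For convex problems, Halpern's iteration gives residual $O(1/k)$ [Lieder 2021], which is optimal over all nonexpansive maps [Park and Ryu 2022]. Goldstein et al. [2014] and Patrinos et al. [2014] obtained $O(1/k^2)$ objective bounds with a quadratic term and a restricted penalty. The latter used the Douglas–Rachford envelope, which is convex in their setting. We use the same function, and show that it or its negative is close enough to convex without either restriction.

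*Anderson acceleration.* On affine maps, the full-memory method [Anderson 1965] is essentially GMRES [Walker and Ni 2011]. The square-root bound of Zhang and White [2018] for GMRES on ADMM assumes near-normality and well-placed complex eigenvalues. Wang et al. [2021] studied a stationary variant through the spectrum of the Jacobian. Jia et al. [2026] showed that adaptive coefficients cannot beat $1/k$ over all monotone operators, but can for normal ones with a spectral gap. Lerman and Zhang [2026] characterized, by a polynomial certificate, when a sliding window beats the norm of an affine contraction. Quartz et al. [2026] showed that the unguarded method can diverge on nonlinear contractions.

*Tools.* Our loop inequality relaxes cyclic monotonicity [Rockafellar 1966]. Our scheme combines the Halpern potential [Diakonikolas 2020; Park and Ryu 2022], inexact accelerated proximal steps [Güler 1992; Monteiro and Svaiter 2013], and the reversed weights that Kim and Fessler [2021] introduced to reduce gradients.

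## 3 Our Method

### 3.1 Preliminary

*ADMM.* Let $f,g$ be proper and lower semicontinuous, and consider

$$\min_{x,z}\ \Phi(x,z)=f(x)+g(z)\quad\text{s.t.}\quad Ax-Bz=c\in\mathbb R^q. \tag{1}$$

Hard constraints enter $f$ and $g$ as indicator functions. Fix a penalty $\mu>0$. A *sweep* from $s\in\mathbb R^q$ computes

$$
\begin{aligned}
z&=\operatorname*{argmin}_z\ g(z)+\tfrac\mu2\|Bz-s\|^2,\qquad u=s-Bz,\\
x&=\operatorname*{argmin}_x\ f(x)+\tfrac\mu2\|Ax-Bz-c+u\|^2,\\
T(s)&=Ax-c+u,\qquad R(s)=s-T(s)=Bz+c-Ax .
\end{aligned}
$$

We assume that the minimizers exist and are chosen deterministically. The $x$-$z$-$u$ iteration of ADMM is $s\mapsto T(s)$. Up to sign, $r=R(s)$ is the forward residual of Zhang et al. [2019]. The two steps give the regular subgradients

$$-\mu A^T(u-r)\in\partial f(x),\qquad \mu B^Tu\in\partial g(z), \tag{2}$$

so $r$ controls both feasibility and stationarity. Primes denote a sweep from another point $s'$, and $\Delta$ denotes a primed quantity minus the unprimed one.

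*Anderson acceleration.* Given $s_0,\dots,s_j$ with residuals $r_i$, let $\alpha$ solve

$$\min\ \Big\|\sum_{i=0}^j\alpha_ir_i\Big\|\quad\text{s.t.}\quad\sum_{i=0}^j\alpha_i=1. \tag{3}$$

An *Anderson step* is $s_{j+1}=\sum_i\alpha_iT(s_i)$. A *restarted cycle with memory $m$* generates $s_1,\dots,s_m$, either by Anderson steps or by plain sweeps. It then solves (3) with $j=m$ and returns $s^+=\sum_i\alpha_is_i$. A cycle costs $m+1$ sweeps.

### 3.2 Circulation of ADMM: the general approach

We call $\chi\ge1$ a *circulation constant* on $\Omega\subseteq\mathbb R^q$ if every loop $s_1,\dots,s_l,s_{l+1}=s_1$ in $\Omega$ satisfies

$$\sum_{i=1}^l\langle R(s_i),s_{i+1}-s_i\rangle\le\chi\sum_{i=1}^l\|R(s_i)\|^2. \tag{4}$$

For the gradient of a convex function, the left side is never positive. To bound it for ADMM, fix $\tau\in[0,\frac12)$ and define

$$D(s,s')=\tfrac1\mu\Delta\Phi-\langle r,A\Delta x\rangle-\langle u,\Delta r\rangle+\tfrac\tau2\|\Delta r\|^2 .$$

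By (2), $\mu D$ is the linearization error of $\Phi+\frac{\mu\tau}2\|Ax-Bz\|^2$ between two sweeps.

**Assumption 3.1.** $D(s,s')\ge0$ for all $s,s'\in\Omega$.

**Assumption 3.2.** For one of the two choices $v=u$ and $v=Bz$, there are $a,b\ge0$ such that

$$\|\Delta v\|\le\sqrt{2aD(s,s')}+b(\|r\|+\|r'\|)\qquad\text{for all }s,s'\in\Omega .$$

**Proposition 3.1.** *Under Assumption 3.1,*

$$\langle\Delta r,\Delta s\rangle\ge(1-\tau)\|\Delta r\|^2, \tag{5}$$

*so $T$ is nonexpansive on $\Omega$. If Assumption 3.2 also holds, then $\max\{1,2a+4b\}$ is a circulation constant on $\Omega$.*

See Appendix A for the proof. For example, an error bound $\|v-v^*\|\le b\|r\|$ on just one of the two variables gives Assumption 3.2 with $a=0$.

### 3.3 ADMM with a structured target function

**Proposition 3.2.** *Assumptions 3.1 and 3.2 hold on $\Omega=\mathbb R^q$ in each of the following cases.*

*(i) $B$ is invertible, $g\circ B^{-1}$ has an $L$-Lipschitz gradient, $\Phi+\frac\rho2\|Ax-Bz\|^2$ is convex for some $\rho\ge0$, and $\mu>2\rho$. One can take*
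$$\chi=3+2L/\mu .$$

*(ii) $f-\frac12x^TGx$ is convex for some $G\succ0$, and $g+\frac\sigma2\|Bz\|^2$ is convex for some $\sigma\ge0$. Moreover $4\sigma\|K\|\le1$ and $\mu>4\sigma$, where $K=AG^{-1}A^T$. One can take*
$$\chi=4+4\mu\|K\| .$$

See Appendix B for the proof. For convex problems, both cases allow every penalty.

We now allow non-convex hard constraints. Write $w=(x,z)$ and $E=[-A,\ B]$. Let $\Phi$ be a $C^2$ function $\theta$ plus the indicator of finitely many $C^2$ constraints $\varphi_i(w)=0$ or $\varphi_i(w)\le0$, each involving only $x$ or only $z$.

**Assumption 3.3.** The sweep is continuous at a fixed point $s^*$, where it returns $w^*$. At $w^*$, the rows of $E$ and the active constraint gradients are linearly independent, and the strong second-order sufficient condition holds.

Let $\lambda_i^*$ be the multipliers. Let $I_+$ index the equalities and the inequalities with $\lambda_i^*>0$. The second-order condition says that $\nabla^2(\theta+\sum_i\lambda_i^*\varphi_i)$ is positive definite on the common kernel of $E$ and the $\nabla\varphi_i^T$, $i\in I_+$. By Finsler's lemma, some $\rho\ge0$ makes

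$$\mathcal H=\nabla^2\Big(\theta+\sum_i\lambda_i^*\varphi_i\Big)+\rho E^TE+\rho\sum_{i\in I_+}\nabla\varphi_i\nabla\varphi_i^T$$

positive definite at $w^*$. Choose $0<\eta<\lambda_{\min}(\mathcal H)$ and $L>\|\mathcal H\|$. Choose $\gamma$ strictly larger than the best constant in

$$\|v\|\le\gamma\Big\|E^Tv-\sum_{i\text{ active}}t_i\nabla\varphi_i(w^*)\Big\|\qquad\text{for all }v,t. \tag{6}$$

**Proposition 3.3.** *Under Assumption 3.3 and for $\mu>2\rho$, Assumptions 3.1 and 3.2 hold on a neighborhood $\Omega$ of $s^*$, with*

$$\chi=2+4\gamma\|A\|+2\gamma^2L/\mu .$$

*Moreover $\|s-s^*\|\le N\|R(s)\|$ on $\Omega$, with $N=2\chi+2\mu\|B\|^2/\eta$.*

See Appendix C for the proof. Strict complementarity is not required. A large penalty or a small $\eta$ increases this $N$, but not $\chi$.

### 3.4 Acceleration with fixed coefficients

Algorithm 1 averages sweeps in blocks of length about $\chi$, which suppresses the circulation, and applies momentum between blocks. It stores a constant number of vectors and never changes the penalty.

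> **Algorithm 1.** Input: a point $s$ and positive integers $n,J$.
>
> *Subroutine* $\mathrm{Block}(y,d)$: set $y_0=y$ and
> $$y_j=\tfrac1{j+1}\,y+\tfrac j{j+1}\big(T(y_{j-1})+d\big),\qquad j=1,\dots,n.$$
> Return $y_n$ and $R(y_n)$.
>
> *Phase I.* Set $s_0=v_0=s$. For $i=1,\dots,J$:
> $$(s_i,r_i)=\mathrm{Block}\Big(\tfrac{(i-1)s_{i-1}+2v_{i-1}}{i+1},\,0\Big),\qquad v_i=v_{i-1}-\tfrac{ni}4r_i .$$
>
> *Phase II.* Rename $s_J$ as $s_0$, and set $d_0=0$. For $i=1,\dots,J$, with $l=J-i+1$:
> $$(s_i,r_i)=\mathrm{Block}\Big(s_{i-1}-\tfrac{n(9l-2)}{20}d_{i-1},\,d_{i-1}\Big),\qquad d_i=d_{i-1}+\tfrac2{l+1}(r_i-d_{i-1}).$$
>
> Return $\hat s=s_J$.

### 3.5 Convergence analysis

The upper bounds use only the following properties, so they also apply to iterations other than ADMM.

**Assumption 3.4.** $T$ is nonexpansive on $\Omega$, has a fixed point in $\Omega$, and has circulation constant $\chi$ on $\Omega$.

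*The square-root law.* Let $\Omega=\mathbb R^q$. For $R(s)\ne0$, put $N(s)=\operatorname{dist}(s,\operatorname{Fix}T)/\|R(s)\|$. Residual norms do not increase along plain ADMM. If ADMM halves the residual within $k$ sweeps from every start, then summing its step lengths gives

$$N(s)\le2k\qquad\text{for all }s. \tag{7}$$

**Theorem 3.1.** *Let Assumption 3.4 hold with $\Omega=\mathbb R^q$, and let $n\ge60\chi$.*

*(i) Algorithm 1 uses $k=2J(n+1)$ sweeps, and*

$$\|R(\hat s)\|\le\frac{8\operatorname{dist}(s,\operatorname{Fix}T)}{nJ(J+1)}\le\frac{34\,n\operatorname{dist}(s,\operatorname{Fix}T)}{k^2}.$$

*(ii) Trying $J=1,2,4,\dots$ from the same $s$ halves the residual within $\max\{8n,\,64\sqrt{nN(s)}\}$ sweeps in total.*

*Suppose instead that $\Omega$ is a neighborhood of a fixed point $s^*$ on which $\|s-s^*\|\le N\|R(s)\|$. Then (ii) holds with $N$ in place of $N(s)$ for all $s$ close enough to $s^*$, and it can be repeated indefinitely from its own output.*

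See Appendix D for the proof. Take $n=\lceil60\chi\rceil$. By (7), whenever ADMM halves its residual every $k$ sweeps, Algorithm 1 does so every $O(\chi+\sqrt{\chi k})$ sweeps on the same problem and with the same penalty.

*Remark 3.1.* If $\chi$ is unknown, one can try all pairs of powers of two $(n,J)$ in increasing order of $nJ$. In the global case this costs one logarithmic factor. Also, if $N(s)\le N$ everywhere, any Anderson iterate with a smaller residual may replace $\hat s$ without affecting the bound in terms of $N$.

*Anderson acceleration.* For $N\ge\chi$, define the speed-up function

$$\nu(m)=\min\Big\{\max\{1,\ m/\chi\},\ \sqrt{N/\chi}\Big\}.$$

**Theorem 3.2.** *There is a universal constant $c_0>0$ with the following property. Let Assumption 3.4 hold. Let $T$ be differentiable at a fixed point $s^*$ in the interior of $\Omega$, with Jacobian $T_*$, and let $M=I-T_*$ be invertible. Take $N\ge\max\{\chi,\|M^{-1}\|\}$ and $m\ge244\chi$, and put*

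$$q_m=\exp\big(-c_0\,m\,\nu(m)/N\big).$$

*(i) If $T$ is affine, every restarted cycle with memory $m$ satisfies $\|R(s^+)\|\le q_m\|R(s_0)\|$. Full-memory Anderson acceleration satisfies $\|R(s_{m+1})\|\le q_m\|R(s_0)\|$.*

*(ii) In general, use plain sweeps inside the cycle, and add to (3) the cap $\sum_i|\alpha_i|\le\Lambda$ for a fixed $\Lambda\ge5^m$. Then the cycles converge to $s^*$ from every sufficiently close start, and*
$$\|R(s^+)\|\le(q_m+o(1))\|R(s_0)\|\qquad\text{as }s_0\to s^* .$$

See Appendix E for the proof, which assumes nothing about normality or eigenvectors.

For comparison, $\|T_*^k\|\le\frac12$ forces $k\ge\|M^{-1}\|/2$. So when $N=\|M^{-1}\|$, the gain over ADMM is at least of order $\nu(m)$. It grows linearly with the memory until $m\approx\sqrt{\chi N}$.

*Remark 3.2.* Let $T$ be affine and satisfy (5), with $M$ invertible. Then $\|T_*\|<1$, so every Anderson step strictly decreases a non-zero residual, and a safeguard based on this decrease never intervenes.

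*Lower bounds.* An *extrapolation method* is any rule with

$$s_j\in s_0+\operatorname{span}\{R(s_0),\dots,R(s_{j-1})\}.$$

This includes relaxation, momentum, Algorithm 1, and Anderson acceleration with any window and mixing parameter.

**Theorem 3.3.** *Let $\chi\ge4$, $N\ge2\chi$, $m\ge1$ and $\mu>0$. There are a problem (1) and a start $s_0$ with $R(s_0)\neq0$ such that the following hold.*

*(i) $A=B=I$, $f$ is a strongly convex quadratic with $\mu\|K\|\le\chi$, and $g$ is the indicator of a subspace. The map $T$ is linear, has circulation constant $\chi$, and satisfies $\|T\|\le1-1/N$.*

*(ii) Every extrapolation method satisfies $\|R(s_m)\|\ge e^{-5m/\sqrt{\chi N}}\|R(s_0)\|$.*

*(iii) Each successive restarted cycle with memory $m$ multiplies the residual norm by at least $e^{-84\,m\nu(m)/N}$.*

See Appendix F for the proof. For $m\ge2\chi$, the choice $N=m^2/\chi$ gives $\|R(s_m)\|\ge e^{-5}\chi\|s_0-s^*\|/m^2$. Thus both parts of Theorem 3.1 have the optimal order, as does the exponent in Theorem 3.2.

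## 4 Results

We apply the theorems to the three areas studied by Zhang et al. [2019]. A stationary point is assumed to exist.

### 4.1 Physical simulation

In implicit time integration, $f=\frac12(x-\tilde x)^TG(x-\tilde x)$ and $B$ is invertible. Theorem 3.1 of Zhang et al. [2019] treats a possibly non-convex $g\circ B^{-1}$ with an $L$-Lipschitz gradient and $L\|K\|<\frac12$. Its rate corresponds to at least order $1+\mu\|K\|$ sweeps per halving.

Since $x^TGx\ge\|Ax\|^2/\|K\|$ and $\|Bz\|^2\le2\|Ax\|^2+2\|Ax-Bz\|^2$, Proposition 3.2(i) applies with $\rho=2L$. For $\mu>4L$ we may therefore take $\chi=4$. By (2),

$$B(z-z^*)=(I+\mu K)r-\mu K(u-u^*),\qquad \mu\|u-u^*\|\le L\|B(z-z^*)\| .$$

These give $N(s)\le\frac52(1+\mu\|K\|)$. Algorithm 1 thus halves the residual in $O(\sqrt{1+\mu\|K\|})$ sweeps from any start, with a universal constant.

If convex hard constraints are added to $g$, Proposition 3.2(ii) gives the $O(\chi/k^2)$ rate under its conditions on $\sigma$. The constraints may be redundant or degenerate.

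### 4.2 Geometry processing

Planarity, edge-length and angle constraints are non-convex, and the matrix $A$ need not have full row rank. Consider a problem of the form (1) with such constraints, at a minimizer satisfying Assumption 3.3. For $\mu>2\rho$, the local cost of halving the residual is

$$O\Big(\chi+\|B\|\sqrt{\chi\mu/\eta}\Big)$$

sweeps, and $\chi$ stays bounded as $\mu$ grows. A conservative penalty and a nearly flat objective therefore enter only through a square root.

### 4.3 Image processing

For isotropic total-variation denoising, $G=I$ and $A$ is the forward-difference gradient, so $\|K\|\le8$. Proposition 3.2(ii) gives $\chi=4+32\mu$ at every resolution, and hence residual $O(1/k^2)$ at every fixed penalty.

The wavefront problem of Zhang et al. [2019] is a convex quadratic problem covered by Proposition 3.2(i). Its fixed point is unique, so Theorem 3.2(i) applies from every start.

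## 5 Conclusion and Future Work

The circulation constant determines, up to universal factors, the worst-case gain from extrapolating ADMM and the memory with which restarted Anderson acceleration attains it. Stability of either the primal or the dual variable bounds this constant.

The results have three limitations. For problems that augmentation does not make convex, they are local. The constants are not optimized, so they do not explain the gains seen with a memory as small as six. Finally, our speed-up factors for Anderson acceleration use restarts or full memory in the variable $s$, whereas Zhang et al. [2019] use a sliding window in other variables. The corresponding factor for a sliding window remains to be determined.

## A Proof for Proposition 3.1

Since $\Delta s=A\Delta x+\Delta u+\Delta r$, we have

$$D(s,s')+D(s',s)=\langle\Delta r,\Delta s\rangle-(1-\tau)\|\Delta r\|^2. \tag{8}$$

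This gives (5), and hence $\|\Delta T\|^2\le\|\Delta s\|^2-(1-2\tau)\|\Delta r\|^2$.

Let $h(s)=\Phi(x,z)/\mu-\langle u,r\rangle+\frac12\|r\|^2$, the augmented Lagrangian divided by $\mu$. By the definition of $D$,

$$\Delta h=D(s,s')+\langle r,A\Delta x\rangle-\langle\Delta u,r'\rangle+\langle r,\Delta r\rangle+\tfrac{1-\tau}2\|\Delta r\|^2 .$$

Substituting $A\Delta x=\Delta s-\Delta u-\Delta r$ gives

$$\Delta h-\langle r,\Delta s\rangle=D(s,s')+\tfrac{1-\tau}2\|\Delta r\|^2-\langle\Delta u,r+r'\rangle. \tag{9}$$

Exchanging $s$ and $s'$ and using $s=Bz+u$ gives

$$-\Delta h-\langle r,\Delta s\rangle=D(s',s)+\tfrac{1-\tau}2\|\Delta r\|^2-\langle B\Delta z,r+r'\rangle. \tag{10}$$

Assumption 3.2 holds for both orders of the arguments of $D$. With either order, Young's inequality yields

$$|\langle\Delta v,r+r'\rangle|\le D+(a+2b)(\|r\|^2+\|r'\|^2).$$

Insert this in (9) if $v=u$, or in (10) if $v=Bz$, and sum around a loop. The terms $\Delta h$ cancel, leaving (4) with constant $2a+4b$. ∎

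## B Proof for Proposition 3.2

(i) Take $\tau=\rho/\mu$. For $\tilde w=(\tilde x,\tilde z)$, put $e(\tilde w)=B\tilde z+c-A\tilde x$ and

$$Q_s(\tilde w)=\tfrac1\mu\Phi(\tilde w)-\langle r,A\tilde x\rangle-\langle u,e(\tilde w)-r\rangle+\tfrac\tau2\|e(\tilde w)-r\|^2. \tag{11}$$

This function is convex, and by (2) it is minimized at $w=(x,z)$. Hence $D(s,s')=Q_s(w')-\min Q_s\ge0$.

As a function of $B\tilde z$, it has an $(L/\mu+\tau)$-Lipschitz gradient, whose value at $w'$ is $\Delta u+\tau\Delta r$. A gradient step in this variable shows that

$$\|\Delta u+\tau\Delta r\|^2\le2(L/\mu+\tau)D(s,s').$$

So Assumption 3.2 holds with $v=u$, $a=L/\mu+\tau$ and $b=\tau$.

(ii) Take $\tau=2\sigma/\mu$. By (2) and the two convexity hypotheses,

$$\mu D(s,s')\ge\tfrac12\Delta x^TG\Delta x-\tfrac\sigma2\|B\Delta z\|^2+\sigma\|\Delta r\|^2 .$$

We have $B\Delta z=A\Delta x+\Delta r$ and $\|A\Delta x\|^2\le\|K\|\,\Delta x^TG\Delta x$. The right side is therefore at least $\frac14\Delta x^TG\Delta x$. Thus $D\ge0$ and $\|A\Delta x\|^2\le4\mu\|K\|D$. So Assumption 3.2 holds with $v=Bz$, $a=2\mu\|K\|$ and $b=1$. ∎

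## C Proof for Proposition 3.3

Take $\tau=\rho/\mu$, discard the constraints inactive at $w^*$, and put $\hat A=[A,\ 0]$. For $s$ near $s^*$, the sweep $w$ is near $w^*$. By linear independence, the two subproblems have multipliers $\lambda_i$, with the usual signs and complementarity, such that

$$\nabla\theta(w)+\sum_i\lambda_i\nabla\varphi_i(w)=\mu E^Tu+\mu\hat A^Tr. \tag{12}$$

Linear independence also gives $\lambda\to\lambda^*$ as $s\to s^*$. Hence $\varphi_i(w)=0$ for $i\in I_+$.

Let $\ell_s$ be $\mu Q_s$ from (11), with $\Phi$ replaced by

$$\theta+\sum_i\lambda_i\varphi_i+\tfrac\rho2\sum_{i\in I_+}\varphi_i^2 .$$

By (12), $\nabla\ell_s(w)=0$. By continuity, $\eta I\preceq\nabla^2\ell_s\preceq LI$ on a fixed ball about $w^*$, for all $s$ near $s^*$. So $w$ minimizes $\ell_s$ on this ball.

Another nearby sweep $w'$ is feasible and satisfies $\varphi_i(w')=0$ on $I_+$. Therefore

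$$\mu D(s,s')\ge\ell_s(w')-\ell_s(w)\ge\max\Big\{\tfrac\eta2\|\Delta w\|^2,\ \tfrac1{2L}\|\nabla\ell_s(w')\|^2\Big\}. \tag{13}$$

The last term comes from a gradient step at $w'$, which stays in the ball if $\Omega$ is small. This proves Assumption 3.1.

Equation (12) at $s'$ gives

$$\nabla\ell_s(w')=\mu E^T(\Delta u+\tau\Delta r)-\sum_i\Delta\lambda_i\nabla\varphi_i(w')+\mu\hat A^T\Delta r .$$

Inequality (6) remains true at $w'$ by continuity. With (13), it yields

$$\|\Delta u+\tau\Delta r\|\le\gamma\sqrt{2LD(s,s')/\mu}+\gamma\|A\|\|\Delta r\| .$$

This is Assumption 3.2 with $v=u$, $a=\gamma^2L/\mu$ and $b=\gamma\|A\|+\tau$.

Finally, take $s'=s^*$ and put $t=\|s-s^*\|$. By (8), $D(s,s^*)+D(s^*,s)\le\|r\|t$. Using (13) and $\Delta s=B\Delta z+\Delta u$,

$$t\le\Big(\|B\|\sqrt{\mu/\eta}+\sqrt{2a}\Big)\sqrt{\|r\|t}+b\|r\| .$$

Young's inequality gives $t\le(2\mu\|B\|^2/\eta+4a+2b)\|r\|\le N\|r\|$. ∎

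## D Proof for Theorem 3.1

Let $s^*$ be a fixed point nearest to the input $s$.

**Lemma D.1.** *There is a function $H\ge0$ on $\Omega$ with $H(s^*)=0$ and*

$$H(y')\ge H(y)+\langle R(y),y'-y\rangle-\chi\|R(y)\|^2\qquad\text{for all }y,y'\in\Omega. \tag{14}$$

*Proof.* We use Rockafellar's construction. Let $H(y)$ be the supremum of

$$\sum_{i<l}\big(\langle R(y_i),y_{i+1}-y_i\rangle-\chi\|R(y_i)\|^2\big)$$

over all chains $s^*=y_0,\dots,y_l=y$ in $\Omega$. The one-step chain gives $H\ge0$. Closing a chain and applying (4) gives $H(y)\le\langle R(y),y-s^*\rangle+\chi\|R(y)\|^2$. Appending $y'$ to a chain gives (14). ∎

**Lemma D.2.** *In $\mathrm{Block}(y,d)$, put $\delta_j=R(y_j)-d$. Then $\langle\delta_n,y-y_n\rangle\ge\frac n2\|\delta_n\|^2$.*

*Proof.* Put $e_j=y-y_j$. The recursion reads $(j+1)e_j=j(e_{j-1}+\delta_{j-1})$, so

$$y_j-y_{j-1}=\frac{e_j}j-\delta_{j-1}=\frac{e_{j-1}-j\delta_{j-1}}{j+1}.$$

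Nonexpansiveness says that $\langle\delta_j-\delta_{j-1},y_j-y_{j-1}\rangle\ge\frac12\|\delta_j-\delta_{j-1}\|^2$. Pair $\delta_j$ with the first expression and $\delta_{j-1}$ with the second, and multiply by $j(j+1)$:

$$(j+1)\Big[\langle\delta_j,e_j\rangle-\tfrac j2\|\delta_j\|^2\Big]\ge j\Big[\langle\delta_{j-1},e_{j-1}\rangle-\tfrac{j-1}2\|\delta_{j-1}\|^2\Big].$$

The bracket vanishes at index $0$, so it is non-negative at index $n$. ∎

Within each phase, write $H_i=H(s_i)$.

### D.1 Phase I

Put $\pi_i=ni/4$ and $\Pi_i=\pi_1+\dots+\pi_i=ni(i+1)/8$. The $i$-th block starts from $\bar s_i=(\Pi_{i-1}s_{i-1}+\pi_iv_{i-1})/\Pi_i$.

Apply (14) at $y=s_i$, with $y'=s_{i-1}$ and with $y'=s^*$, and then use Lemma D.2:

$$
\begin{aligned}
\Pi_iH_i-\Pi_{i-1}H_{i-1}
&\le\Pi_i\langle r_i,s_i-\bar s_i\rangle+\pi_i\langle r_i,v_{i-1}-s^*\rangle+\Pi_i\chi\|r_i\|^2\\
&\le\tfrac12\|v_{i-1}-s^*\|^2-\tfrac12\|v_i-s^*\|^2+\Big(\tfrac{\pi_i^2}2-\Pi_i\big(\tfrac n2-\chi\big)\Big)\|r_i\|^2 .
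\end{aligned}
$$

The last coefficient is non-positive, because $\pi_i^2/2\le n\Pi_i/4$ and $\chi\le n/4$. Summing over $i$ gives

$$H_J\le\frac{4\|s-s^*\|^2}{nJ(J+1)}. \tag{15}$$

### D.2 Phase II

With $l=J-i+1$, put

$$\omega_i=\frac2{l(l+1)},\qquad\vartheta_i=\frac2{l+1}=l\omega_i,\qquad\delta_i=r_i-d_{i-1}.$$

For $i<J$ we have $\omega_i/\omega_{i+1}=1-\vartheta_i\ge\frac13$. By induction,

$$\omega_id_{i-1}=\sum_{j<i}(\omega_{j+1}-\omega_j)r_j. \tag{16}$$

Add the following instances of (14):

- $(y,y')=(s_i,s_{i-1})$ with weight $\omega_i$, for $1\le i\le J$;
- $(y,y')=(s_i,s_J)$ with weight $\omega_{i+1}-\omega_i$, for $1\le i<J$.

The values of $H$ add up to $\omega_1(H_0-H_J)$. Expanding $s_J-s_i$ into consecutive differences and using (16), we get

$$\omega_1(H_0-H_J)\ge\sum_{i=1}^J\omega_i\Big(\langle\delta_i,s_{i-1}-s_i\rangle-3\chi\|r_i\|^2\Big).$$

By Lemma D.2 and $3\chi\le n/20$, the $i$-th term is at least $\frac n2X_i$, where

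$$X_i=\omega_i\Big(\tfrac{9l-2}{10}\langle\delta_i,d_{i-1}\rangle+\|\delta_i\|^2-\tfrac1{10}\|d_{i-1}+\delta_i\|^2\Big).$$

Put $C_i=\frac9{20}-\frac1{5l}$ for $0\le i\le J$. Recalling that $d_i=d_{i-1}+\vartheta_i\delta_i$, we claim that

$$X_i\ge C_i\|d_i\|^2-C_{i-1}\|d_{i-1}\|^2 .$$

On both sides, the coefficient of $\|d_{i-1}\|^2$ is $-\omega_i/10$, and that of $\langle\delta_i,d_{i-1}\rangle$ is $\omega_i(9l-4)/10$. For $\|\delta_i\|^2$ we need $\frac9{10}\omega_i\ge C_i\vartheta_i^2$, which follows from $\vartheta_i^2\le2\omega_i$.

Since $d_0=0$, $d_J=r_J$ and $C_J=\frac14$, summation gives

$$\frac{nJ(J+1)}{16}\|r_J\|^2\le H_0-H_J\le H_0. \tag{17}$$

### D.3 Conclusion

Phase II starts at the output of Phase I, so (15) and (17) give the first inequality in (i). The second follows from $32(n+1)^2\le34n^2$, which holds for $n\ge60$.

For (ii), the residual is halved once $nJ^2\ge16N(s)$. The last value tried therefore satisfies $J\le\max\{1,8\sqrt{N(s)/n}\}$. The total cost is at most $4J(n+1)\le8nJ$.

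In the local case, use the given $s^*$ throughout. The points evaluated for these finitely many $J$ depend continuously on $s$, and equal $s^*$ when $s=s^*$. So they lie in $\Omega$ for all $s$ in some ball about $s^*$, and the proof applies there. By the error bound, the neighborhood $\{s\in\Omega:\|R(s)\|\le\epsilon\}$ of $s^*$ lies in this ball for small $\epsilon$. Halving the residual preserves this neighborhood. ∎

## E Proof for Theorem 3.2

Shrinking a pair of points or a loop towards $s^*$ shows that the linear map $T_*$ is nonexpansive and has circulation constant $\chi$. In particular, $\langle y,My\rangle\ge\frac12\|My\|^2$.

We construct a real polynomial $p$ with

$$\deg p\le m,\qquad p(1)=1,\qquad\|p(T_*)\|\le q_m. \tag{18}$$

The construction imitates a proximal step of length $\kappa$. Set

$$n=\lceil120\chi\rceil,\quad m_0=2(n+1),\quad J=\min\Big\{\lfloor m/m_0\rfloor,\ \big\lceil\sqrt{N/\chi}\,\big\rceil\Big\},\quad\kappa=\frac{nJ^2}{32}.$$

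Then $m_0\le244\chi$, $J\ge1$ and $3\chi J^2\le\kappa\le16N$.

### E.1 A shifted iteration

The nonexpansive map $\frac\kappa{\kappa+1}T_*$ has residual matrix $\tilde M=(I+\kappa M)/(\kappa+1)$. Around any loop, $\sum_i\langle s_i,s_{i+1}-s_i\rangle\le0$. Also $\|\tilde Ms\|\ge\frac\kappa{\kappa+1}\|Ms\|$. Hence $2\chi$ is a circulation constant for this map.

Applied to it, Algorithm 1 returns $\psi(\tilde M)s$. Here $\psi$ is a polynomial depending only on $n$ and $J$, with $\psi(0)=1$ and $\deg\psi<Jm_0$. By Theorem 3.1(i),

$$F:=(I+\kappa M)\psi(\tilde M)\qquad\text{satisfies}\qquad\|F\|\le\frac{8(\kappa+1)}{nJ^2}\le\frac12 .$$

### E.2 The polynomial

Put $S_0=\kappa M(I+\kappa M)^{-1}$ and

$$S=S_0+S_0FS_0=\kappa M(I+\kappa M)^{-1}\big(I+\kappa M\psi(\tilde M)\big).$$

As a polynomial in $M$, the last factor vanishes at $-1/\kappa$. So $S$ is a polynomial in $M$ of degree at most $Jm_0$, with no constant term.

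Monotonicity of $M$ and $M^T$ gives

$$\langle y,S_0y\rangle\ge\max\{\|S_0y\|^2,\|S_0^Ty\|^2\}.$$

It follows that $\langle y,Sy\rangle\ge\frac12\langle y,S_0y\rangle$ and $\|Sy\|^2\le\frac94\langle y,S_0y\rangle$. Thus $P=I-\frac29S$ satisfies

$$\|Py\|^2\le\|y\|^2-\tfrac19\langle y,S_0y\rangle. \tag{19}$$

To bound the last term, put $W=M^{-1}$ and $\xi=S_0y$, so that $\kappa y=W\xi+\kappa\xi$. For any $r$, inequality (4) on the loop $0,Wr,W\xi$ gives

$$\langle r,W\xi\rangle-2N\|r\|^2\le\langle\xi,W\xi\rangle+\chi\|\xi\|^2\le\kappa\langle y,\xi\rangle .$$

Maximizing over $r$ yields $\|W\xi\|^2\le8N\kappa\langle y,\xi\rangle$. Since $\|\xi\|^2\le\langle y,\xi\rangle$,

$$\kappa\|y\|^2\le(16N+2\kappa)\langle y,\xi\rangle\le48N\langle y,S_0y\rangle .$$

With (19), this gives $\|P\|^2\le1-\kappa/(432N)$.

Define $p$ by $p(T_*)=P^{\lfloor m/(Jm_0)\rfloor}$, as an identity of polynomials. The exponent is at least $m/(2Jm_0)$. Since $\kappa\ge3\chi J^2$ and $J\ge\nu(m)/488$, we obtain (18) with a universal $c_0$.

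### E.3 Anderson acceleration

(i) Let $\mathcal K_j=\operatorname{span}\{r_0,\dots,M^{j-1}r_0\}$, and let $y_j$ be the least-norm point of $\operatorname{aff}\{r_0,\dots,r_j\}$. We claim that this affine hull equals $r_0+M\mathcal K_j$ until a zero residual is found.

For plain sweeps the claim is immediate. For Anderson steps, $r_{j+1}=y_j-My_j$. If $y_j\ne0$, then $y_j\perp M\mathcal K_j$ while $\langle y_j,My_j\rangle>0$. So $My_j$ lies in $M\mathcal K_{j+1}$ but not in $M\mathcal K_j$, and the claim follows by induction.

Consequently $\|y_m\|\le\|p(T_*)r_0\|\le q_m\|r_0\|$. The two conclusions follow from $R(s^+)=y_m$ and $R(s_{m+1})=T_*y_m$.

(ii) The derivation of (19) also applies to every scalar $M\in(0,2]$. Hence $|p|\le1$ on $[-1,1]$. Bernstein's growth inequality then gives $|p|\le(1+\sqrt2)^m$ on the unit circle. The absolute values of the coefficients of $p$ therefore sum to at most $(m+1)(1+\sqrt2)^m\le5^m$, so these coefficients satisfy the cap.

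Put $t=\|s_0-s^*\|$. By differentiability, uniformly over capped $\alpha$,

$$r_j=T_*^jr_0+o(t),\qquad R\Big(\sum_j\alpha_js_j\Big)=\sum_j\alpha_jr_j+o(t),\qquad t\le(N+o(1))\|r_0\| .$$

Comparing the minimizer of (3) with the coefficients of $p$ proves the estimate. Finally, $\|s^+-s^*\|\le\Lambda t$, and distance and residual are comparable near $s^*$. A small residual sublevel set about $s^*$ is thus invariant, and the residual contracts on it. ∎

## F Proof for Theorem 3.3

Scaling $f$ reduces the claim to $\mu=1$. Put

$$a=1-\frac2\chi,\qquad b=1-\frac2N,\qquad\mathcal E=\{\zeta\in\mathbb C:|\zeta|=a\}\cup[a,b].$$

The circle plays the role of the hard example of Zhang and White [2018]. The segment adds slow modes that can be accelerated.

### F.1 A polynomial estimate

Let $\deg p\le m$ and $p(1)=1$, and put $V=\max_{\mathcal E}|p|$. Define

$$P(\omega)=p(ae^\omega),\qquad\delta=\log(b/a),\qquad\epsilon=\log(1/b).$$

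Then $P(\delta+\epsilon)=1$, $\delta+\epsilon\le3/\chi$ and $\epsilon\le3/N$. By the maximum principle, $|P(\omega)|\le Ve^{m\max\{\operatorname{Re}\omega,0\}}$.

On the right half-plane with $(0,\delta]$ removed, the function $P(\omega)e^{-m\sqrt{\omega^2-\delta^2}}$ is holomorphic and bounded. Its boundary values have modulus at most $V$. The Phragmén–Lindelöf principle therefore gives

$$|P(\omega)|\le V\exp\big(m|\omega^2-\delta^2|^{1/2}\big)\qquad\text{for all }\omega\in\mathbb C. \tag{20}$$

At $\omega=\delta+\epsilon$ this yields

$$V\ge e^{-5m/\sqrt{\chi N}}. \tag{21}$$

Next put $t=2\min\{1/m,\chi/m^2\}$. On the disc $|\omega-\delta|\le t$ we have $m^2|\omega^2-\delta^2|\le16$, so $|P|\le e^4V$ by (20). If $\epsilon\le t$, the Schwarz lemma gives

$$1\le V\big(1+(e^4+1)\epsilon/t\big)\le V\exp\big(84\max\{m,m^2/\chi\}/N\big).$$

If $\epsilon>t$, then $m>\chi$ and $m^2>\frac23\chi N$, and the same lower bound on $V$ follows from (21). Combining it with (21), we get

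$$V\ge e^{-84m\nu(m)/N}. \tag{22}$$

### F.2 The problem instance

Let $V_*$ be the infimum of $V$ over real polynomials $p$ as above. By the minimax theorem, there is a probability measure on $\mathcal E$ under which every such $p$ has mean square at least $V_*^2$. By Carathéodory's theorem, we may take it to have finitely many atoms.

Let $c=0$, let $f=\frac12x^TGx$, and let $g$ be the indicator of a subspace. Let $U$ be the reflection in that subspace. Then

$$T=\tfrac12(I+CU),\qquad C=(I-G)(I+G)^{-1}.$$

Every symmetric $C$ with $\|C\|<1$ arises from some $G\succ0$. We use one diagonal block for each atom.

- For $\zeta\in(a,b]$, take the scalars $U=-1$ and $C=-\zeta$.
- For $\zeta=ae^{i\phi}$, let $U$ and $C/a$ be plane reflections whose product is the rotation by $\phi$.

The matrix $CU$ is normal, and $\|T\|\le(1+b)/2=1-1/N$. Also $\|K\|=\|G^{-1}\|\le(1+a)/(1-a)\le\chi$.

The matrix $W=(I-T)^{-1}$ has a positive semidefinite symmetric part. Its skew part $W_a$ vanishes on the scalar blocks, and has norm at most $2/(1-a)=\chi$ on the others. Around any loop,

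$$\sum_i\langle r_i,W(r_{i+1}-r_i)\rangle\le\sum_i\langle r_i,W_ar_{i+1}\rangle\le\chi\sum_i\|r_i\|^2 .$$

This proves (i).

Choose $r_0$ so that its squared norm in each block equals the mass of the corresponding atom, and let $s_0=Wr_0$. Every extrapolation method has $R(s_m)=p(CU)r_0$ for a real $p$ as above. Hence $\|R(s_m)\|\ge V_*\|r_0\|$, and (21) proves (ii). In the same way, (22) proves (iii) for the first cycle.

For later cycles we use the observation of Vecharynski and Langou [2010]. Let $y_0,y_1,y_2=p(CU)y_1$ be the residuals at three consecutive restarts. Least-squares orthogonality and normality give

$$\|y_1\|^2=\langle y_1,p(CU)y_0\rangle\le\|p(CU)^Ty_1\|\,\|y_0\|=\|y_2\|\,\|y_0\| .$$

The reduction factors are therefore non-decreasing, which proves (iii). ∎
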